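# A Short Proof of the Bernstein–von Mises Theorem for Penalized Quasi-Posteriors Under a Sharp Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Bernstein–von Mises theorem of Gallant, Hong, Leung and Li for quasi-posteriors that impose nonlinear equality constraints through an $\ell_p$ penalty. A single inequality, valid on the whole parameter space, both locates the constrained estimator and allows an application of dominated convergence. The proof covers all $1\le p\le\infty$ and all moments at once. It uses their regularity assumptions and a growth condition, which follows from those assumptions if $p\ge2$ or the Hessian is nonsingular. In the remaining case we show that their statement is false in general, and that the growth condition is necessary and sufficient for it to hold for every admissible sample criterion.

**Keywords:** Bernstein–von Mises theorem, Laplace-type estimators, equality constraints, penalization

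**JEL Codes:** C11, C13

## 1 Introduction

The large-sample behavior of quasi-posteriors built from nonsmooth criteria is well understood when the parameter is unconstrained (Chernozhukov and Hong, 2003). Gallant, Hong, Leung and Li (2022), henceforth GHLL, extend this theory to nonlinear equality constraints imposed through a diverging $\ell_p$ penalty. Their main result, Theorem 4, says that the suitably rescaled quasi-posterior converges, with all its moments, to the product of a normal density and the penalty kernel.[^1] The parameter need only be identified on the constraint set, so the Hessian of the population criterion may be singular.

Their proof draws on a consistency argument and on a separate asymptotic normality theorem for the constrained estimator. It then expands the criterion around that estimator, divides the integral into three regions, distinguishes two cases in the middle region, and repeats the local analysis for $p=\infty$.

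In this paper we replace these steps with one observation: up to a bounded term, the sampling error in the criterion is at most half of the penalized population loss, everywhere on the parameter space. This gives an exponential envelope for the quasi-posterior. At the constrained estimator, the envelope yields the rate of convergence. Under the integral sign, it reduces the theorem to a pointwise limit. The only tools are Taylor's theorem, the implicit function theorem and dominated convergence. No result of GHLL is used.

The theorem cannot be proved exactly as GHLL state it, because it can fail when $p<2$ and the Hessian is singular. We therefore work under a growth condition that is automatic outside this case. Whenever the condition fails, we construct a sample criterion that meets the other assumptions and violates the conclusion. Our proof thus covers every population model and penalty sequence for which their theorem is true.

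**Related Literature.** Dominated convergence is a standard route to Bernstein–von Mises (BvM) theorems. The closest version is Miller (2021, Theorem 4), who also works with deterministic sequences. He assumes a positive definite Hessian, a cubic remainder and a given centering sequence, and has a single rate of convergence. Using one tail bound for both the maximizer and the posterior is an idea of Ibragimov and Has'minskii (1981); see Yoshida (2021) for quasi-likelihoods. Bochkina and Green (2014) and Brunel (2026) obtain posterior limits with two rates in boundary problems, the latter using convexity to control the tails. Duan et al. (2020) study the relaxation of constraints through the prior.

Two other ingredients are borrowed. Restoring positive definiteness by adding the outer product of the constraint gradients goes back at least to Debreu (1952) and Silvey (1959), and a related matrix appears in section 4.3 of GHLL. We identify the limit of the constrained estimator by the usual argmax argument (e.g. Geyer, 1994). Our contribution is the global bound that joins these ingredients, and the exact condition under which the theorem holds.

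**Outline.** Section 2 states the assumptions, the BvM theorem and its consequences for inference. Section 3 shows that the growth condition is necessary, and section 4 concludes. Appendix A lists the notation and Appendix B contains the proofs.

[^1]: All statements about GHLL, including theorem and equation numbers, refer to their manuscript of November 14, 2020. We have not compared it with the journal version.

## 2 The Penalized Quasi-Posterior

Let $\hat Q_n$ be a random criterion on $\Theta\subset\mathbb R^K$. Let $g:\Theta\to\mathbb R^J$, with $J\le K$, define the constraint set $\bar\Theta=\{\theta\in\Theta:g(\theta)=0\}$. A *constrained estimator* is any $\bar\theta\in\bar\Theta$ with

$$\hat Q_n(\bar\theta)\ge\sup_{\theta\in\bar\Theta}\hat Q_n(\theta)-o_P(n^{-1}).\tag{1}$$

We take measurability for granted, and $\|\cdot\|$ is the Euclidean norm.

**Penalty.** For $1\le p<\infty$ let $\kappa(u)=\exp(-\sum_{j=1}^J|u_j|^p)$. For $p=\infty$ let $\kappa$ be the indicator of the unit ball of any norm on $\mathbb R^J$. Given a prior density $\pi_0$ and a penalty parameter $\lambda_n$, put $s_n=\lambda_n\sqrt n$. The *quasi-posterior* given the data $\mathcal X_n$ is

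$$p_\theta(\theta\mid\mathcal X_n)\propto\pi_0(\theta)\,\kappa(s_ng(\theta))\,e^{n\hat Q_n(\theta)}\,1(\theta\in\Theta).\tag{2}$$

Each of these kernels is continuous almost everywhere and satisfies

$$\kappa(u)\le Ce^{-\|u\|^q},\qquad q=\min(p,2),\tag{3}$$

for some constant $C$. Indeed, $\sum_j|u_j|^p\ge\|u\|^p$ for $p\le2$, and $|u_j|^p\ge u_j^2-1$ for $2<p<\infty$. For $p=\infty$ the kernel has bounded support.

**Local parameter.** Let $G_0$ be the $K\times J$ matrix of gradients of $g$ at the true value $\theta_0$. Let the columns of $R$ be a basis of $\ker G_0'$. The local parameter of GHLL is

$$v=\begin{pmatrix}v_1\\v_2\end{pmatrix}=T_n(\theta-\bar\theta),\qquad T_n=\begin{pmatrix}s_nG_0'\\ \sqrt n\,R'\end{pmatrix}.\tag{4}$$

We write $p_v(\cdot\mid\mathcal X_n)$ for its density under (2). If $J=K$, the block $v_2$ is absent.

### 2.1 Assumptions

The first two assumptions concern the parameter space, the prior and the constraints.

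**Assumption 1.** *$\Theta$ is compact, and $\theta_0\in\bar\Theta$ is an interior point of $\Theta$. The density $\pi_0$ is continuous and positive at $\theta_0$.*

**Assumption 2.** *$g$ is continuous on $\Theta$ and twice continuously differentiable near $\theta_0$, and $G_0$ has rank $J$.*

The next two provide a population criterion that identifies $\theta_0$ within $\bar\Theta$.

**Assumption 3.** *There is a nonrandom $Q$, continuous on $\Theta$ and twice continuously differentiable near $\theta_0$, such that $\sup_\Theta|\hat Q_n-Q|=O_P(1/a_n)$, where $a_n\to\infty$ and $a_n=O(n)$.*

**Assumption 4.** *The loss $F(\theta)=Q(\theta_0)-Q(\theta)$ is nonnegative on $\Theta$ and positive on $\bar\Theta\setminus\{\theta_0\}$.*

It follows that $F$ has zero gradient and a positive semidefinite Hessian $H_0$ at $\theta_0$. Define the centered criterion and its sampling error by

$$\ell_n(\theta)=n\big(\hat Q_n(\theta)-\hat Q_n(\theta_0)\big),\qquad E_n(\theta)=\ell_n(\theta)+nF(\theta).$$

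The fifth assumption is local asymptotic normality, and the sixth restricts the penalty parameter.

**Assumption 5.** *$R'H_0R$ is nonsingular. There are random vectors $\Delta_n\xrightarrow{d}N(0,\Omega)$, with $\Omega$ positive semidefinite, such that for every $\delta_n\to0$,*

$$\sup_{\|\theta-\theta_0\|\le\delta_n}\frac{|E_n(\theta)-\sqrt n\,\Delta_n'(\theta-\theta_0)|}{1+n\|\theta-\theta_0\|^2}=o_P(1).$$

**Assumption 6.** *$\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. If $p<2$, then $a_ns_n^p/n\to\infty$.*

**Remark 1.** These are Assumptions 1–6 of GHLL, slightly weakened: they ask for three derivatives, and for $a_ns_n^p/n^{1+\beta}\to\infty$ with some $\beta>0$. We have also written out four requirements that their proof uses tacitly. These are interiority in $\Theta$, the condition on $\pi_0$, the absolute value in Assumption 5, and the nonsingularity of $R'H_0R$, which they state in their Theorem 2.

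Finally, define the *penalized population loss*

$$L_n(\theta)=nF(\theta)+\|s_ng(\theta)\|^q.\tag{5}$$

The sampling error is uniformly $O_P(n/a_n)$. The growth condition asks $L_n$ to grow at least quadratically until it passes that level.

**Condition G.** *For every $M<\infty$ there is $C<\infty$ such that, for all large $n$ and all $\theta\in\Theta$,*

$$L_n(\theta)\le Mn/a_n\quad\Longrightarrow\quad n\|\theta-\theta_0\|^2\le CL_n(\theta).$$

**Proposition 1.** *Under Assumptions 1–6, Condition G holds if (a) $p\ge2$, or (b) $H_0$ is nonsingular, or (c) $p<2$ and $(n/a_n)^{1/p-1/2}=O(\lambda_n)$.*

### 2.2 Large-Sample Theory

Let $\Sigma^{-1}=(R'R)^{-1}R'H_0R(R'R)^{-1}$, and let $p_\infty$ be the probability density

$$p_\infty(v)\propto\kappa(v_1)\exp\big(-\tfrac12v_2'\Sigma^{-1}v_2\big).$$

Our first theorem gives the conclusion of Theorem 4 of GHLL. The conclusion of their Theorem 2 comes out of the same proof.

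**Theorem 1.** *Let $1\le p\le\infty$, and let Assumptions 1–6 hold. If $p<2$ and $H_0$ is singular, assume also Condition G. Then for every $0\le\alpha<\infty$,*

$$\int\|v\|^\alpha\,\big|p_v(v\mid\mathcal X_n)-p_\infty(v)\big|\,dv=o_P(1).\tag{6}$$

*Moreover,*

$$\sqrt n(\bar\theta-\theta_0)-R(R'H_0R)^{-1}R'\Delta_n=o_P(1),\qquad s_nG_0'(\bar\theta-\theta_0)=o_P(1).\tag{7}$$

The proof rests on the bound $E_n\le L_n/2+O_P(1)$. Where $L_n$ exceeds a large multiple of $n/a_n$, the bound follows from Assumption 3. Elsewhere it follows from Assumption 5 and Condition G. Since $L_n$ grows at least linearly in $\|T_n(\theta-\theta_0)\|$, the quasi-posterior has an exponential envelope.

**Remark 2.** Condition G is used only to obtain this bound. For a particular criterion it can therefore be replaced by $\sup_\Theta(E_n-L_n/2)=O_P(1)$. In Example 6 of GHLL, for instance, $F=\theta_2^2/2$ and $E_n=n\bar X\theta_2\le nF/2+n\bar X^2$ with $n\bar X^2=O_P(1)$, so no extra rate condition is needed there.

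The results on inference in Theorem 5 of GHLL now follow by the delta method. Let $\phi:\mathbb R^K\to\mathbb R$ be twice continuously differentiable, with gradient $\Lambda$ at $\theta_0$. Write $\phi^*$ and $\phi^*_\tau$ for the quasi-posterior mean and $\tau$-quantile of $\phi(\theta)$, and let $I_\tau=(\phi^*_{\tau/2},\phi^*_{1-\tau/2})$.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, and let $0<\tau<1$.*

*(a) Suppose $R'\Lambda\ne0$, and put $\sigma^2=\Lambda'R(R'H_0R)^{-1}R'\Lambda$. Then $\sqrt n(\phi^*-\phi(\bar\theta))=o_P(1)$, and $\sqrt n(\phi^*_\tau-\phi(\bar\theta))$ converges in probability to the $\tau$-quantile of $N(0,\sigma^2)$. If $R'\Omega R=R'H_0R$, then $P(\phi(\theta_0)\in I_\tau)\to1-\tau$.*

*(b) Suppose $\Lambda=G_0\eta$, and let $V=(V_1',V_2')'$ have density $p_\infty$. Then $s_n(\phi^*-\phi(\bar\theta))=o_P(1)$, and $s_n(\phi^*_\tau-\phi(\bar\theta))$ converges in probability to the $\tau$-quantile of $\eta'V_1$. If $\eta\ne0$, then $P(\phi(\theta_0)\in I_\tau)\to1$.*

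## 3 Necessity of the Growth Condition

In a direction where $Q$ is flat, only the penalty restrains the quasi-posterior. For $p<2$ the penalty grows more slowly than the remainder that Assumption 5 permits. That remainder appears in GHLL as the term $o_P(\|v_1\|^2/\lambda_n^2)$ following their equation (68), and it is dropped from the subsequent upper bounds. The next example shows that it can dominate.

**Example 1.** Take $\Theta=[-1,1]^2$, $\theta_0=0$, $g(\theta)=\theta_1$, a uniform prior, $p=1$ and $\lambda_n=n^{1/8}$. Let $\bar X$ be the mean of $n$ independent standard normal variables, and set

$$\hat Q_n(\theta)=-\tfrac12(\theta_2-\bar X)^2+n^{-1/2}\,1(\theta_1\ge n^{-1/5}).$$

Assumptions 1–6 hold, also in the form given by GHLL, with $Q=-\theta_2^2/2$, $a_n=\sqrt n$ and $\Delta_n=(0,\sqrt n\bar X)'$. In particular, the ratio in Assumption 5 is at most $n^{1/2}/n^{3/5}$, and $a_ns_n/n=n^{1/8}$.

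The quasi-posterior density of $v_1=n^{5/8}\theta_1$ is proportional to

$$\exp\big(\sqrt n\,1(v_1\ge n^{17/40})-|v_1|\big),\qquad |v_1|\le n^{5/8}.$$

This function has integral at most $2$ below $n^{17/40}$. Its integral over the next unit interval is at least $\exp(\sqrt n-n^{17/40}-1)$, which diverges. All the mass therefore escapes to $+\infty$. Thus (6) fails, and the coverage of $I_\tau$ for $\phi(\theta)=\theta_1$ tends to zero.

A construction of this kind is available whenever Condition G fails.

**Theorem 3.** *Fix $\Theta,\theta_0,\pi_0,g,Q,p,a_n,\lambda_n$ satisfying the parts of Assumptions 1–6 that do not involve $\hat Q_n$. If Condition G fails, there are criteria $\hat Q_n$ satisfying the remaining parts for which (6) fails for every $\alpha\ge0$.*

**Remark 3.** For the $Q$ and $g$ of Example 1 and any $p<2$, Condition G is equivalent to the rate in Proposition 1(c). To see that it implies the rate, apply it at $\theta=(t,0)'$ with $(s_nt)^p=n/a_n$. For $p=1$ and $a_n=\sqrt n$ the threshold is $\lambda_n\asymp n^{1/4}$. The choice $\lambda_n=n^{1/4}$ in the simulations of GHLL meets it.

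## 4 Conclusion

One global comparison of sampling error with penalized loss yields the limits of both the constrained estimator and the penalized quasi-posterior. The assumptions of GHLL suffice for this comparison when $p\ge2$ or the Hessian is nonsingular. Otherwise Condition G is exactly what must be required of the population model and the penalty. We have not considered adaptive penalties or estimated constraints.

## A Notation

| Symbol | Meaning |
|---|---|
| $s_n=\lambda_n\sqrt n$, $\ q=\min(p,2)$ | penalty scale and tail exponent |
| $T_n=(s_nG_0,\sqrt nR)'$ | scaling matrix |
| $F=Q(\theta_0)-Q$ | population loss |
| $L_n=nF+\lVert s_ng\rVert^q$ | penalized population loss |
| $\ell_n=n(\hat Q_n-\hat Q_n(\theta_0))$ | centered criterion |
| $E_n=\ell_n+nF$ | sampling error |

## B Proofs

We translate the parameter so that $\theta_0=0$. Throughout, $n$ is large, so that in particular $\sqrt n\le s_n\le n$. The positive constants $c$ and $C$ may change from line to line but do not depend on $n$, $\theta$ or $v$.

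**Lemma B.1.** *Under Assumptions 1–6, for all $\theta\in\Theta$,*

$$\|\theta\|^2\le C\big(F(\theta)+\|g(\theta)\|^2\big),\tag{8}$$

$$\|T_n\theta\|\le C\big(1+L_n(\theta)\big).\tag{9}$$

**Proof of Lemma B.1.** Near $0$,

$$F+\|g\|^2=\tfrac12\theta'(H_0+2G_0G_0')\theta+o(\|\theta\|^2).$$

The matrix is positive definite, because both summands are positive semidefinite and $H_0$ is positive definite on $\ker G_0'$. Outside a neighborhood of $0$, the function $F+\|g\|^2$ is continuous and positive on a compact set. This proves (8).

Taylor's theorem near $0$, and boundedness elsewhere, give $\|G_0'\theta\|\le\|g\|+C\|\theta\|^2$. By (8) and the boundedness of $g$, we get $\|G_0'\theta\|\le C(F+\|g\|)$ and $\|R'\theta\|\le C(\sqrt F+\|g\|)$. Hence

$$\|T_n\theta\|\le C\big(nF+\sqrt{nF}+\|s_ng\|\big)\le C(1+L_n).\qquad\blacksquare$$

**Proof of Proposition 1.** Let $L_n(\theta)\le Mn/a_n$. In cases (a) and (c),

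$$n\|g\|^2=\lambda_n^{-2}\|s_ng\|^2\le\lambda_n^{-2}(Mn/a_n)^{2/q-1}\|s_ng\|^q\le C\|s_ng\|^q,$$

so (8) gives $n\|\theta\|^2\le CL_n$.

In case (b) we may assume $p<2$. Then $F\le M/a_n\to0$ and $\|g\|^p\le Mn/(a_ns_n^p)\to0$. By (8), the sets $\{L_n\le Mn/a_n\}$ shrink to $\{0\}$. Near $0$, nonsingularity of $H_0$ gives $\|\theta\|^2\le CF$. ∎

**Proof of Theorem 1.** Condition G holds, by hypothesis or by Proposition 1.

*Step 1: reduction to nonrandom sequences.* Let $Z_n$ be the sum of the norms of the left sides in (6) and (7), with $Z_n=\infty$ if (2) cannot be normalized. Suppose that $P(Z_n>\gamma)>\gamma$ along a subsequence, for some $\gamma>0$. By (1) and Assumptions 3 and 5, there are a constant $M$ and numbers $\epsilon_n\to0$ such that the following hold jointly with probability above $1-\gamma$:

$$\|\Delta_n\|\le M,\qquad\sup_\Theta E_n\le Mn/a_n,\qquad\ell_n(\bar\theta)\ge\sup_{\bar\Theta}\ell_n-\epsilon_n,\tag{10}$$

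$$|E_n(\theta)-\sqrt n\,\Delta_n'\theta|\le\epsilon_n(1+n\|\theta\|^2)\quad\text{for }\|\theta\|\le a_n^{-1/4}.\tag{11}$$

For each $n$ in the subsequence, fix one sample at which (10), (11) and $Z_n>\gamma$ all hold. Pass to a further subsequence on which $\Delta_n\to\Delta$. Nothing is now random, and we reach a contradiction by showing that $Z_n\to0$ along a subsequence.

*Step 2: the envelope.* If $L_n(\theta)>2Mn/a_n$, then $E_n\le L_n/2$ by (10). Otherwise Condition G gives $n\|\theta\|^2\le CL_n\le Cn/a_n$. In that case (11) applies, and

$$E_n\le M\sqrt{CL_n}+\epsilon_n(1+CL_n)\le L_n/2+C.$$

Combining the two cases with (9), we have on all of $\Theta$

$$\ell_n(\theta)-\|s_ng(\theta)\|^q=E_n(\theta)-L_n(\theta)\le C-c\|T_n\theta\|.\tag{12}$$

*Step 3: the center.* Consider any sequence with $\sqrt n\,\theta_n\to h$. Eventually $\theta_n\in\Theta$, and $\|\theta_n\|\le a_n^{-1/4}$ because $a_n=O(n)$. By (11), Taylor's theorem and $s_n/n\to0$,

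$$\ell_n(\theta_n)\to\ell(h):=\Delta'h-\tfrac12h'H_0h,\qquad s_ng(\theta_n)-s_nG_0'\theta_n\to0.\tag{13}$$

We have $g(\bar\theta)=0$ and $\ell_n(\bar\theta)\ge\ell_n(0)-\epsilon_n=-\epsilon_n$. So (12) shows that $T_n\bar\theta$ is bounded, and hence so is $\sqrt n\,\bar\theta$. Pass to a subsequence on which $\sqrt n\,\bar\theta\to\bar h$. By (13), $s_nG_0'\bar\theta\to0$, and in particular $\bar h\in\ker G_0'$.

By the implicit function theorem, every $h\in\ker G_0'$ is the limit of $\sqrt n\,\theta_n$ for some $\theta_n\in\bar\Theta$. Then (10) and (13) give $\ell(\bar h)\ge\ell(h)$. Thus $\bar h$ maximizes the quadratic $\ell$ over the column space of $R$, so $R'(\Delta-H_0\bar h)=0$. Consequently

$$\bar h=R(R'H_0R)^{-1}R'\Delta,\qquad\ell(\bar h+k)=\ell(\bar h)-\tfrac12k'H_0k\quad\text{for }k\in\ker G_0'.\tag{14}$$

Both left sides in (7) therefore tend to zero.

*Step 4: dominated convergence.* Put $\theta_n(v)=\bar\theta+T_n^{-1}v$. The density $p_v$ is proportional to

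$$f_n(v)=\pi_0(\theta)\,\kappa(s_ng(\theta))\,e^{\ell_n(\theta)}\,1(\theta\in\Theta),\qquad\theta=\theta_n(v).$$

Since

$$\sqrt n\,T_n^{-1}v=\lambda_n^{-1}G_0(G_0'G_0)^{-1}v_1+R(R'R)^{-1}v_2,$$

we have $\sqrt n\,\theta_n(v)\to\bar h+R(R'R)^{-1}v_2$ and $s_nG_0'\theta_n(v)\to v_1$ for each fixed $v$. By (13) and (14),

$$f_n(v)\to f(v):=\pi_0(0)\,e^{\ell(\bar h)}\,\kappa(v_1)\,e^{-v_2'\Sigma^{-1}v_2/2}$$

whenever $\kappa$ is continuous at $v_1$, hence almost everywhere. By (3), (12) and the boundedness of $T_n\bar\theta$,

$$f_n(v)\le C\,\pi_0(\theta_n(v))\,e^{-c\|v\|}.$$

If $\pi_0$ is bounded, dominated convergence now gives

$$\int(1+\|v\|^\alpha)\,|f_n-f|\,dv\to0.\tag{15}$$

In general, $\pi_0$ is bounded on a ball $U$ around $0$, and the same argument applies to $f_n(v)1(\theta_n(v)\in U)$. When $\theta_n(v)\notin U$ we have $\|v\|\ge c\sqrt n$. The rest of $f_n$ therefore contributes at most $Ce^{-c\sqrt n}\,|\det T_n|\int\pi_0\le Cn^Ke^{-c\sqrt n}\to0$, and (15) still holds.

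Finally, (15) gives $\int f_n\to\int f>0$, and $f/\int f=p_\infty$. After normalizing, the left side of (6) tends to zero. Hence $Z_n\to0$, a contradiction. ∎

**Proof of Theorem 2.** In case (a), put $\rho_n=\sqrt n$ and define $b$ by $b'v=\Lambda'R(R'R)^{-1}v_2$. In case (b), put $\rho_n=s_n$ and $b'v=\eta'v_1$. In both cases $\rho_n\Lambda'T_n^{-1}\to b'$ and $\rho_n/n\to0$. Since $n\|\theta\|^2\le C\|T_n\theta\|^2$, Taylor's theorem gives, uniformly on $\Theta$,

$$\rho_n(\phi(\theta)-\phi(0))=b'T_n\theta+o(1)\,(1+\|T_n\theta\|^2).$$

By (7), $T_n\bar\theta=O_P(1)$. Therefore

$$\rho_n(\phi(\theta)-\phi(\bar\theta))=b'v+o_P(1)(1+\|v\|^2),\qquad\rho_n(\phi(\bar\theta)-\phi(0))=b'T_n\bar\theta+o_P(1).\tag{16}$$

By (6) with $\alpha=0$ and $\alpha=2$, the quasi-posterior mean and law of the first quantity converge in probability to those of $b'V$, where $V\sim p_\infty$. The law of $b'V$ is symmetric and its support is an interval, so it has mean zero and unique quantiles. In case (a) it is $N(0,\sigma^2)$. This proves the claims about $\phi^*$ and $\phi^*_\tau$.

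The event $\phi(0)\in I_\tau$ says that the negative of the second quantity in (16) lies between the $\tau/2$ and $1-\tau/2$ quasi-posterior quantiles of the first. In case (a), (7) and $R'\Omega R=R'H_0R$ give $b'T_n\bar\theta\xrightarrow{d}N(0,\sigma^2)$, so the coverage tends to $1-\tau$. In case (b), (7) gives $b'T_n\bar\theta=o_P(1)$. For $\eta\ne0$ the two limiting quantiles lie strictly on opposite sides of zero, so the coverage tends to one. ∎

**Proof of Theorem 3.** The proofs of Lemma B.1 and Proposition 1 do not involve $\hat Q_n$, so both are available. In particular $q=p<2$. Since Condition G fails, there are $M$ and, along a subsequence, points $\theta_n\ne0$ such that $l_n=L_n(\theta_n)$ and $r_n=\sqrt n\|\theta_n\|$ satisfy

$$l_n\le Mn/a_n,\qquad l_n/r_n^2\to0.$$

The sets $\{L_n\le Mn/a_n\}$ shrink to $\{0\}$, as shown in the proof of Proposition 1 without using nonsingularity of $H_0$. Hence $\theta_n\to0$. By (8), $r_n^2\le C(l_n+l_n^{2/p})$. This forces $l_n\to\infty$, and so $r_n\to\infty$.

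*The criterion.* For a constant $A>0$ chosen below, set

$$\hat Q_n(\theta)=Q(\theta)+\frac{Al_n}{n}\,1\big(\sqrt n\|\theta\|\ge r_n/2\big)$$

along the subsequence, and $\hat Q_n=Q$ otherwise. Assumption 3 holds because $l_n/n\le M/a_n$. Assumption 5 holds with $\Delta_n=0$, because the ratio there is at most $4Al_n/r_n^2$. At points of $\bar\Theta$ where the indicator is one, (8) gives $nF\ge cr_n^2>Al_n$. Thus $\bar\theta=0$ is the constrained maximizer, and $v=T_n\theta$.

*Mass near $\theta_n$.* By the inverse function theorem, $\theta\mapsto(g(\theta),R'\theta)$ maps a neighborhood $W\subset\Theta$ of $0$ onto a ball around $0$, and is Lipschitz there with a Lipschitz inverse. Therefore

$$S_n=\big\{\theta\in W:\ s_n\|g(\theta)-g(\theta_n)\|\le1,\ \sqrt n\|R'(\theta-\theta_n)\|\le1\big\}$$

lies within $C/\sqrt n$ of $\theta_n$ and has volume at least $c\,s_n^{-J}n^{-(K-J)/2}$. So $T_nS_n$ has volume at least $c$, and its distance from the origin diverges.

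For $\theta\in S_n$, nonnegativity of $F$ and Taylor's theorem at $\theta_n$ give

$$F(\theta)\le F(\theta)+F(2\theta_n-\theta)\le2F(\theta_n)+C/n.$$

Also $\|s_ng(\theta)\|\le l_n^{1/p}+1$. Hence $nF-\log\kappa(s_ng)\le C_1l_n$ on $S_n$, with $C_1$ independent of $A$. Choose $A=C_1$.

*Failure of (6).* Let $f_n$ be the unnormalized density from Step 4 above. The indicator equals one on $S_n$, so $f_n\ge c$ on $T_nS_n$. On $D=\{1\le\|v\|\le2\}$ the indicator vanishes, so $f_n\le C$ there. The quasi-posterior probability of $T_nS_n$ is therefore at least a fixed positive multiple of that of $D$. If (6) held for some $\alpha$, the former would tend to zero and the latter to $\int_Dp_\infty>0$. This is impossible. ∎
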